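# The Price of Unknown Capacities in Bandits with Shareable Arms: Every Rate from Constant to Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple-play bandits with shareable arms, an arm that receives $a$ plays returns $\min\{a,m\}X$, where the capacity $m$ and the law of $X$ are unknown. Wang, Xie and Lui (2022) bound the regret due to unknown capacities by $O(\log T)$ for rewards in $[0,1]$, and give a logarithmic lower bound for Gaussian rewards only. We determine how far their bound for $[0,1]$ rewards can be improved.

On every instance with distinct means whose least favored optimal arm has spare capacity, we find the optimal capacity regret up to a factor $2+o(1)$ and an additive constant. It is governed by a truncated KL divergence between two rescalings of the reward law. We classify the orders that occur. They include $1$, $\log\log T$, $\sqrt{\log T}$ and $\log T$.

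We then ask whether one algorithm can attain the optimal order on all instances at once. On a scale of smoothness classes for the reward density, this is possible exactly for the Hölder classes. For each weaker class we find the unavoidable loss up to a constant factor, and one algorithm attains it without knowing the smoothness or the horizon.

## 1. Introduction

In a multi-armed bandit (Lai & Robbins, 1985), a learner repeatedly chooses one of $K$ arms with unknown reward laws. In the multiple-play version (Anantharam et al., 1987), it chooses $N$ different arms per round. Wang, Xie and Lui (2022) let several plays share an arm, as tasks share an edge server. Arm $k$ then has an unknown capacity $m_k$, and $a_k$ plays earn $\min\{a_k,m_k\}X_k$. They call this problem `MP-MAB-SA`.

Some notation is needed to describe the results; Section 3 gives the definitions. Order the arms by decreasing mean $\mu_k$ and put $\Delta_{i,k}=\mu_i-\mu_k$. The optimal action fills arms $1,\dots,L-1$ and gives the remaining $\bar m_L$ plays to arm $L$. For rewards in $[0,1]$, their algorithm `OrchExplore` has regret at most

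$$
\Bigg(\sum_{k>L}\frac{\Delta_{L,k}}{\mathrm{kl}(\mu_k,\mu_L)}+\sum_{k<L}\frac{49w_km_k^2}{\mu_k^2}+\frac{49w_Lm_L^2}{(m_L-\bar m_L+1)^2\mu_L^2}+o(1)\Bigg)\log T. \tag{1}
$$

Here $\mathrm{kl}$ is the Bernoulli divergence and $w_k$ bounds the cost of one exploration. The first term pays for suboptimal arms and the other two pay for capacities. Their capacity lower bound does not cover bounded rewards.

Our starting point is that exploitation reveals the law of $m_kX_k$ for free. An extra play on arm $k$ therefore only has to decide between two rescalings of a nearly known law. A single reward can carry evidence of order $\log T$ for this decision. The cost of the capacity depends on how often such informative rewards occur.

We first prove that every consistent algorithm has capacity regret at least $(1-o(1))\Pi(T)$. The quantity $\Pi(T)$ is a weighted sum of ratios $\log T/D_{\log T}$, where $D_u$ is a KL divergence whose log-likelihood ratio is truncated at $u$. This and the matching bounds below assume distinct means and $\bar m_L<m_L$. (Sections 4.1 and 4.2)

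Next we prove a lower bound on adaptation. For each concave $\phi\to\infty$ with $0\le\phi(u)\le u$, we construct a random density with modulus of continuity $e^{-\phi(\log(1/t))}$. On each realization, some consistent algorithm has bounded capacity regret. Yet every fixed consistent algorithm pays $\Omega(\log T/\phi(\log T))$ on almost every realization. (Section 4.3)

We design a sequential capacity test whose expensive observations are reused throughout the run, and build the algorithm `GuessVerify` on it. (Sections 5 and 6)

The algorithm keeps the first term of (1). On the smoothness class above, its capacity regret is within a factor $O(\log T/\phi(\log T))$ of $\Pi(T)$, which matches the adaptation bound. When tuned to a given instance, it pays at most $(2+o(1))\Pi(T)+O(1)$ there and keeps logarithmic regret everywhere else. On Bernoulli instances, both capacity terms of (1) become $O(1)$, although the algorithm is not told that rewards are binary. (Section 7)

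Finally, we classify the possible orders of $\Pi(T)$ and realize each of them with a Lipschitz density. (Section 8)

## 2. Related Works

The closest work is Wang et al. (2022). We use their model, their split of the regret into two learning costs, and their individual and united explorations. Li et al. (2025) give sample complexity and regret bounds when capacity is scarce. Xie et al. (2025) study random capacities with priorities, and Hu & Pacchiano (2025) study decentralized players. To our knowledge, these works give neither sublogarithmic capacity regret nor an instance-wise capacity lower bound for general bounded rewards.

For structured bandits, Graves & Lai (1997) and Dong & Ma (2023) identify the optimal coefficient of $\log T$ under regularity conditions. When our divergences are finite, $\Pi(T)$ has the form that this theory predicts. Our main contribution concerns infinite divergences, where the coefficient is zero and does not determine the order. Lattimore & Munos (2014) give conditions for bounded regret, and Jun & Zhang (2020) show that an arm with coefficient zero may still need order $\log\log T$ pulls. Appendix C of arXiv:2612.15875 gives a class of bounded laws on which no policy attains the optimal coefficient everywhere. Our adaptation bound concerns the order of growth.

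Several ideas are borrowed. Truncated means govern renewal functions with infinite mean (Erickson, 1973). Testing against a training sample appears in Gutman (1989), and our test uses betting scores as in Shekhar & Ramdas (2024). The random density follows the spirit of slow-rate constructions (Devroye, 1982) and uses the birthday argument of distribution testing (Batu et al., 2000). Estimating, testing and then exploiting follows Lattimore & Szepesvári (2017) and Dong & Ma (2023); the latter also use Rényi divergences to analyze their test. Exploring with one play at a time goes back to Anantharam et al. (1987).

## 3. Model Formulation

There are $K\ge2$ arms and $N\ge2$ plays. Arm $k$ has a capacity $m_k\in\{1,\dots,N\}$ and a law $\nu_k$ on $[0,1]$ with mean $\mu_k>0$. In each round the learner chooses nonnegative integer loads $\boldsymbol a=(a_1,\dots,a_K)$ with sum $N$. For each used arm it observes $\min\{a_k,m_k\}X_k$. The per-load rewards $X_k\sim\nu_k$ are independent across arms and rounds. The expected reward is $f(\boldsymbol a)=\sum_k\min\{a_k,m_k\}\mu_k$.

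For the analysis, label the arms so that $\mu_1\ge\dots\ge\mu_K$. Assume $\sum_km_k\ge N$ and put

$$
L=\min\Big\{i:\sum_{k\le i}m_k\ge N\Big\},\qquad \bar m_L=N-\sum_{k<L}m_k .
$$

An *instance* is such a system in which no other arm has mean $\mu_L$. We do not require $N<K$. The unique optimal action is $\boldsymbol a^*=(m_1,\dots,m_{L-1},\bar m_L,0,\dots,0)$. An instance is *slack* if all means are distinct and $\bar m_L<m_L$. A slack instance has $L\ge2$.

Writing $\mu_k=\mu_L+\Delta_{k,L}$ gives

$$
f(\boldsymbol a^*)-f(\boldsymbol a)=\Big[\mu_L\sum_k(a_k-m_k)^++\sum_{k<L}\Delta_{k,L}(m_k-a_k)^+\Big]+\Big[\sum_{k>L}\Delta_{L,k}\min\{a_k,m_k\}\Big]. \tag{2}
$$

Summed over $T$ rounds, the first bracket is the *capacity regret* $\mathrm{Cap}(T)$ and the second is $\mathrm{Sub}(T)$. The regret is $\mathrm{Reg}(T)=\mathrm{Cap}(T)+\mathrm{Sub}(T)$.

An algorithm is *consistent* if $\mathbb E\,\mathrm{Reg}(T)=o(T^\alpha)$ for every $\alpha>0$ on every instance. In our lower bounds it may be randomized and may know $T$. Asymptotic notation refers to a fixed instance, and hidden constants may depend on it.

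**Truncated divergence.** For laws $Q\ne P$ with densities $q,p$ with respect to a common measure, let $\ell=\log(q/p)\in[-\infty,\infty]$. Define

$$
D_u(Q\|P)=\mathbb E_Q\min\{\ell,u\},\qquad \pi_T(Q\|P)=\frac{\log T}{D_{\log T}(Q\|P)} .
$$

Since $\mathbb E_Qe^{-\ell}\le1$, the negative part satisfies $\mathbb E_Q\ell^-\le1$. As $u\to\infty$,

$$
D_u\uparrow \mathrm{KL}(Q\|P)\in(0,\infty],\qquad D_u/u\to Q(\ell=\infty).
$$

Thus $\pi_T$ is well defined and at least $1$ for large $T$. It tends to infinity if $Q\ll P$ and is bounded otherwise.

**The price of an instance.** For $X\sim\nu$, let $\nu^{\rho}$ be the law of $\rho X$. Let $\mathcal H=\{k<L:\nu_k([0,1-1/m_k])=1\}$. These are the filled arms whose reward never exceeds $m_k-1$. Define

$$
\Pi(T)=\sum_{k<L}\mu_L\,\pi_T\big(\nu_k^{m_k/(m_k+1)}\,\big\|\,\nu_k\big)+\sum_{k\in\mathcal H}\Delta_{k,L}\,\pi_T\big(\nu_k^{(m_k-1)/m_k}\,\big\|\,\nu_k\big). \tag{3}
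$$

**Smoothness classes.** A *gauge* is a concave nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ with $0<\phi(u)\le u$ for $u>0$. It is $1$-Lipschitz, and $\phi(u)/u$ is nonincreasing. For an unbounded gauge put $\omega(t)=e^{-\phi(\log(1/t))}$, so that $\omega(t)\ge t$. The class $\mathcal C_\phi$ contains two kinds of laws:

- *gapped* laws, which have $\nu((0,c))=0$ for some $c>0$;
- laws with a possible atom at $0$ and a density $p$ on $(0,1]$ satisfying $|p(x)-p(y)|\le C\omega(|x-y|)$ for some $C$.

All finitely supported laws are gapped. The gauge $\phi(u)=su$, $0<s\le1$, gives $s$-Hölder densities.

**A basic instance.** For a law $\nu$ with mean above $1/4$, define the instance $\theta(\nu)$ as follows. Arm 1 has capacity $1$ and law $\nu$. Arm 2 has capacity $N$ and constant per-load reward $1/4$. Each arm $k\ge3$ has capacity $1$ and constant reward $1/(4k)$. This instance is slack, with

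$$
\Pi(T)=\tfrac14\,\pi_T(\nu^{1/2}\|\nu).
$$

When $K=2$, its capacity regret is the whole regret.

## 4. Fundamental Limits of Capacity Learning

### 4.1 Sample Complexity Lower Bound

An *environment* assigns a reward law to each arm and load. Two environments form a *$(Q,P)$-pair* if they differ only at certain loads of one arm, and at each such load the reward, multiplied by a fixed positive constant, has law $Q$ in the first and $P$ in the second. Let $n$ be the number of rounds up to $T$ in which such a load is used.

The chain rule and data processing (Garivier et al., 2019) give, for every $[0,1]$-valued function $Y$ of the history,

$$
\mathbb E_1[n]\,\mathrm{KL}(Q\|P)\ge\mathrm{kl}(\mathbb E_1Y,\mathbb E_2Y)\ge\mathbb E_1[Y]\log\frac1{\mathbb E_2Y}-\log2 . \tag{4}
$$

This gives no rate when the divergence is infinite. The next lemma covers that case.

**Lemma 4.1 (Truncated Sample Complexity Lower Bound).** *In a $(Q,P)$-pair, let $E\subseteq\{n\le b\}$ be an event of the history with $\mathbb P_2(E)\le\delta$. For every $u>0$,*

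$$
\mathbb E_1[n]\Big(D_u(Q\|P)+\log\frac1{1-e^{-u}}\Big)\ge\mathbb P_1(E)\log\frac1{\delta+be^{-u}}-\log2 .
$$

*Proof.* Form a third environment by replacing $P$ with $P'=(1-e^{-u})P+e^{-u}Q$. Its density is at least $(1-e^{-u})\max\{p,e^{-u}q\}$, so

$$
\mathrm{KL}(Q\|P')\le D_u(Q\|P)+\log\frac1{1-e^{-u}}.
$$

Draw the observations at the distinguished loads in advance. Couple the second and third environments so that the first $\lfloor b\rfloor$ of them agree with probability at least $1-be^{-u}$, and share all other randomness. If they agree and $E$ occurs in the third environment, the two runs are identical. Hence $\mathbb P_3(E)\le\delta+be^{-u}$. Apply (4) to the first and third environments with $Y=\mathbf 1_E$. ∎

### 4.2 Regret Lower Bound

**Theorem 4.2 (Capacity Regret Lower Bound).** *On every slack instance, every consistent algorithm satisfies $\mathbb E\,\mathrm{Cap}(T)\ge(1-o(1))\Pi(T)$.*

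*Proof.* **Step 1: a larger capacity.** Fix $k<L$ and raise $m_k$ by one. Since $\sum_{i<L}m_i+1\le N$, this gives an instance whose optimal action puts $m_k+1$ plays on arm $k$.

Only loads above $m_k$ are affected. There the two rewards are $m_kX_k$ and $(m_k+1)X_k$, so the instances form a $(\nu_k^{m_k/(m_k+1)},\nu_k)$-pair.

**Step 2: a smaller capacity.** Fix $k\in\mathcal H$. Then $m_k\ge2$, because $\mu_k>0$. Lower its capacity to $m_k-1$ and replace $X_k$ by $m_kX_k/(m_k-1)$, which still lies in $[0,1]$. By slackness, $L$ remains the least favored optimal arm. The new optimal action puts $m_k-1$ plays on arm $k$.

Only loads $1\le a<m_k$ are affected. Multiplying the reward by $(m_k-1)/(am_k)$ shows that the instances form a $(\nu_k^{(m_k-1)/m_k},\nu_k)$-pair.

**Step 3: apply consistency.** Consider either pair. In the original instance, each round counted by $n$ costs at least a positive constant. In the alternative, each round not counted by $n$ does.

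Fix $\varepsilon\in(0,1)$ and let $E=\{n\le T^\varepsilon\}$. Consistency and Markov's inequality give $\mathbb P_1(E)\to1$ and $\mathbb P_2(E)=o(T^{\varepsilon-1})$. Lemma 4.1 with $u=\log T$ yields

$$
\mathbb E_1[n]\ge(1-\varepsilon-o(1))\,\pi_T(Q\|P).
$$

A round counted in Step 1 contributes at least $\mu_L$ to (2), and a round counted in Step 2 at least $\Delta_{k,L}$. Different pairs are charged to different summands of (2). Add the bounds and let $\varepsilon\to0$. ∎

### 4.3 Adaptation Lower Bound

Section 7 shows that the order $\Pi(T)$ is attainable on each slack instance separately. The next theorem limits what a single algorithm can do.

**Theorem 4.3 (Adaptation Lower Bound).** *There is an absolute constant $c>0$ with the following property. For every unbounded gauge $\phi$ there is a random law $\nu\in\mathcal C_\phi$, with mean above $1/4$, such that:*

1. *$\Pi(T)=O(1)$ on $\theta(\nu)$ for every realization of $\nu$;*
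2. *every consistent algorithm satisfies, on $\theta(\nu)$ for almost every $\nu$,*

$$
\liminf_{T\to\infty}\frac{\phi(\log T)}{\log T}\,\mathbb E\,\mathrm{Cap}(T)\ge c .
$$

The density will vanish on a large set that $X/2$ often hits. A learner who knew this set could verify the capacity quickly. We scatter the set so finely that $T$ samples cannot locate it.

*Proof.* **Step 1: construct the law.** Let $A=[1/8,1/4]$. An unbounded gauge is strictly increasing, so we may put $B_r=\lceil\exp\phi^{-1}(r)\rceil$ for each integer $r\ge1$.

At level $r$, divide $A$ into $B_r$ equal blocks. Divide each block into $2^{r+1}$ cells, each of width $t_r=2^{-r-4}/B_r$. Let $\Lambda_r$ be, on each cell, the symmetric tent of height $1$ that vanishes at the endpoints.

Choose one cell uniformly from each block, independently over blocks and levels. Let $d_r=8^{-r}\Lambda_r$ on the chosen cells of level $r$, and $d_r=0$ elsewhere. The law $\nu$ has density

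$$
p(x)=\kappa^{-1}\Big(\operatorname{dist}(x,A)+\sum_{r\ge1}d_r(x)\Big),\qquad \kappa=\frac{37}{128}+\frac1{480}.
$$

The normalizer does not depend on the choices. The interval $[1/4,1]$ has mass above $36/38$ and conditional mean $3/4$, so the mean of $\nu$ exceeds $1/4$.

The chosen cells cover at most a fraction $\sum_r2^{-r-1}=1/2$ of $A$, and $p$ vanishes on the rest of $A$. The density $2p(2x)$ of $\nu^{1/2}$ is positive on $(1/8,1/4]$. Hence $\nu^{1/2}\not\ll\nu$, which proves claim 1.

**Step 2: check the modulus.** Since $\phi$ is $1$-Lipschitz, $\omega(t_r)\ge e^{-r}2^{-r-5}$. Moreover, $\omega(t)$ is nondecreasing and $\omega(t)/t$ is nonincreasing, so $\min\{1,t/t_r\}\le\omega(t)/\omega(t_r)$. For $t=|x-y|$,

$$
|d_r(x)-d_r(y)|\le2\cdot8^{-r}\min\{1,t/t_r\}\le64\,(e/4)^r\,\omega(t).
$$

These bounds are summable, and the distance function is $1$-Lipschitz. Thus $\nu\in\mathcal C_\phi$.

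**Step 3: one level is invisible.** Fix the algorithm and $T\ge2$. Take $r=\lceil\phi(7\log T)\rceil$, so that $B_r\ge T^7$. Let $\tilde\nu$ be obtained from $\nu$ by replacing $d_r$ with its expectation $16^{-r}\Lambda_r/2$.

For $i\in\{1,2\}$ and a law $\nu'$, give arm 1 of the basic instance capacity $i$ and law $\nu'$. Let $F_i(\nu')$ be the expected fraction of the $T$ rounds with $a_1\ge2$. It is the expectation of a fixed $[0,1]$-valued function of $T$ independent draws from $\nu'$.

Condition on all levels other than $r$. Changing the chosen cell in one block changes $\nu$ by at most $1/B_r$ in total variation. It therefore changes $F_i(\nu)$ by at most $T/B_r$. By McDiarmid's inequality, $F_i(\nu)$ is within $T^{-2}$ of its conditional mean except with probability at most

$$
2\exp(-2B_r/T^6)\le2e^{-2T}.
$$

To find this mean, generate each draw from $\nu$ in two stages. First select a component: either the tent of one level-$r$ block, or the rest of the density. Then draw a point from that component. With probability at least $1-T^2/B_r$, no block is selected twice. Given such selections, averaging over the level-$r$ cells gives the $T$ points the same joint law as under $\tilde\nu$. So the conditional mean is within $T^{-5}$ of $F_i(\tilde\nu)$.

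By the Borel–Cantelli lemma, almost every $\nu$ satisfies

$$
|F_i(\nu)-F_i(\tilde\nu)|\le2T^{-2}\qquad\text{for }i=1,2\text{ and all large }T. \tag{5}
$$

**Step 4: change the capacity under $\tilde\nu$.** Fix such a $\nu$. Consistency on the two fixed instances with law $\nu$ gives $F_1(\nu)\to0$ and $1-F_2(\nu)\le T^{-1+o(1)}$. By (5), the same holds for $\tilde\nu$, although $\tilde\nu$ depends on $T$.

The density $\tilde p$ of $\tilde\nu$ is at most $4$. It is at least $\operatorname{dist}(x,A)$ outside $A$ and at least $16^{-r}\Lambda_r/2$ on $A$. Since $\int_A\log(1/\Lambda_r)=1/8$,

$$
\mathrm{KL}(\tilde\nu^{1/2}\|\tilde\nu)\le\log8+8\int_0^1\log^+(1/\tilde p)\le C_0r
$$

for an absolute constant $C_0$.

Capacities $1$ and $2$ form a $(\tilde\nu^{1/2},\tilde\nu)$-pair. Inequality (4) with $Y=1-n/T$ gives

$$
C_0r\,TF_1(\tilde\nu)\ge(1-o(1))\log T.
$$

Finally, $r\le7\phi(\log T)+1$, and on $\theta(\nu)$,

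$$
\mathbb E\,\mathrm{Cap}(T)\ge\tfrac14TF_1(\nu)\ge\tfrac14\big(TF_1(\tilde\nu)-2/T\big).
$$

Claim 2 follows with $c=1/(28C_0)$. ∎

## 5. Testing Reward Capacity

This section gives the capacity test. Its proofs are in Appendix A.

Time is divided into epochs $j=1,2,\dots$. In epoch $j$, the test receives a *reference sample* of $2^j$ fresh rewards of arm $k$ at load $a\ge1$. It then reads *probes*, which are rewards at a neighboring load. All epochs read the same list of probes from its beginning.

We test three kinds of statement.

| Statement | Probe load | Divide reference by | Divide probe by | $\rho$ |
|---|---|---|---|---|
| $m_k\le a$, for $a<N$ | $a+1$ | $a$ | $a+1$ | $a/(a+1)$ |
| $m_k\ge a$, for $a>1$ | $a-1$ | $a$ | $a$ | $(a-1)/a$ |
| $m_k\ge a+1$, for $a<N$ | $a+1$ | $a+1$ | $a+1$ | $(a+1)/a$ |

Let $P$ be the law of a normalized reference reward, and let $Q=P^\rho$. Both are laws on $[0,1]$. The normalized probes $Z_1,Z_2,\dots$ have law $P$ if the statement is false. They have law $Q$ if it is true, provided that $m_k=a$ in the first row.

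**Scores.** Put

$$
M=2^{\lfloor j/5\rfloor},\qquad\eta=M^{-2},\qquad\gamma_j=j\log2+4\log j .
$$

Partition $[0,1]$ into $\{0\}$ and the $M$ intervals $((i-1)/M,i/M]$. Let $\hat P$ be the empirical law of the normalized reference sample, and let $\hat Q=\hat P^\rho$.

Each test may also be given a *hint*: a measurable function $h:[0,1]\to[0,\infty]$, fixed before the run. The default is $h\equiv1$. Hints are needed only for tuning to a particular instance. Put $h_j=\min\{h,2^j/j^5\}$. For $z$ in the part $I$, define

$$
g_1(z)=\frac{\hat Q(I)+\eta}{(1+2/M)(\hat P(I)+\eta)},\qquad
g_2(z)=\frac12+\frac1{4M(\hat P(I)+\eta)},
$$

$$
g_3(z)=\frac{h_j(z)}{(1+1/j)\max\{1,\mathbb E_{\hat P}h_j\}} .
$$

The first score estimates the likelihood ratio. The second is large where the reference sample is sparse. The third calibrates the hint against the data, so that a wrong hint cannot invalidate the test.

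**Decision.** The test accepts at the first $i\le j^2$ at which

$$
\sum_{s\le i}\log g(Z_s)\ge\gamma_j\qquad\text{for some }g\in\{g_1,g_2,g_3\}.
$$

If there is no such $i$, it rejects. There is one shortcut: $m_k\ge a$ is accepted without probes if some reference reward exceeds $a-1$, since this proves the statement. The trivial statements $m_k\le N$ and $m_k\ge1$ are always accepted.

Call a sequence of events, indexed by the epoch, *rare* if its probabilities are $O(2^{-j}j^{-2})$. Call a reference sample *typical* if the following hold.

- **(T1)** The empirical distribution function of its per-load rewards is uniformly within $\eta/2$ of that of $\nu_k$.
- **(T2)** $\mathbb E_Ph_j\le(1+1/j)\max\{1,\mathbb E_{\hat P}h_j\}$.
- **(T3)** If $\mathbb E_Ph_j\le1$, then $\mathbb E_{\hat P}h_j\le2$.

**Lemma 5.1 (Validity).** *For any hint, atypical reference samples are rare, and acceptance of a false statement is rare.*

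Let $\tau_j$ be the number of probes read in epoch $j$ if the reference sample is typical, and $0$ otherwise. Since probes are reused, the relevant cost is $\tau^*(T)=\max_{2^j\le T}\tau_j$.

**Theorem 5.2 (Sample Complexity Upper Bound).** *Suppose that a statement in the table is true, with $m_k=a$ in the first row. For any hint, the following hold.*

- **(a)** *Rejection is rare.*
- **(b)** *$\mathbb E\tau^*(T)\le\big(1/\mathrm{KL}(Q\|P)+o(1)\big)\log T$.*
- **(c)** *If $\rho>1$ or $P$ is gapped, then $\mathbb E\tau^*(T)=O(1)$.*
- **(d)** *If $\rho<1$ and $P\in\mathcal C_\phi$, then $\mathbb E\tau^*(T)\le\dfrac{9\log T}{\phi(\log T)}\,\pi_T(Q\|P)+O(1)$.*
- **(e)** *If $h=e^\ell$, then $\mathbb E\tau^*(T)\le(2+o(1))\,\pi_T(Q\|P)+O(1)$.*

## 6. The Guess-and-Verify Algorithm

### 6.1 Guesses

A *guess* consists of an action $\boldsymbol a$, a used arm $\hat L$, and a flag, either *full* or *spare*. The flag *spare* requires $a_{\hat L}<N$. A guess makes these statements:

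1. $m_k\le a_k$ and $m_k\ge a_k$, for each used arm $k\ne\hat L$, and also for $\hat L$ if the flag is *full*;
2. $m_{\hat L}\ge a_{\hat L}+1$, if the flag is *spare*;
3. $\mu_k>\mu_{\hat L}$, for each used arm $k\ne\hat L$;
4. $\mu_k<\mu_{\hat L}$, for each unused arm $k$.

If all are true, the arms better than $\hat L$ are exactly filled and $\hat L$ holds the remaining plays. This forces $\hat L=L$ and $\boldsymbol a=\boldsymbol a^*$, and it determines the flag. So exactly one guess, the *correct* one, makes only true statements.

To *estimate* a guess in epoch $j$, play each arm $j^2$ times at load $1$ and $j^2$ times at load $N$. Estimate $\mu_k$ by the first average. Estimate $m_k$ by the element of $\{1,\dots,N\}$ nearest to the second average divided by the first. Return the guess that is correct for these estimates, or any guess if this is undefined.

### 6.2 Verification

Statements of types 1 and 2 use the test of Section 5. For the others, let $\hat\mu_k$ be the average reference reward of a used arm divided by $a_k$.

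A statement of type 3 is accepted if $\hat\mu_k>\hat\mu_{\hat L}+\eta$, and rejected otherwise.

A statement of type 4 uses probes of arm $k$ at load $1$. Let $\bar Z_i$ be the average of the first $i$ of them, and put $y=\hat\mu_{\hat L}-\eta$. Accept at the first $i\le j^2$ with $\bar Z_i<y$ and $i\,\mathrm{kl}(\bar Z_i,y)\ge\gamma_j$. Reject if there is no such $i$.

A new probe of arm $k\ne\hat L$ is obtained by playing $\boldsymbol a$ with one play moved between $k$ and $\hat L$. To probe $\hat L$, move one play between it and another arm. A donor arm exists whenever one is needed, because then $a_{\hat L}<N$. The other observations of a probing round are discarded.

### 6.3 The Full Algorithm

**Algorithm 1: `GuessVerify`**

> Keep an initially empty list of probes for each arm and load. For $j=1,2,\dots$:
>
> 1. If $j=1$, or a statement was rejected in epoch $j-1$, estimate a new guess. Otherwise keep the guess.
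> 2. Play its action $2^j$ times to obtain the reference samples.
> 3. Test its statements. Each test reads its list from the beginning, and appends a new probe only when the list runs out.

## 7. Regret Analysis of `GuessVerify`

The algorithm is *tuned* to an instance if each capacity test of that instance's correct guess has the corresponding likelihood ratio $e^\ell$ as its hint. A tuned algorithm can still be run on any instance.

**Theorem 7.1 (Regret Upper Bound).** *For any hints, `GuessVerify` has $\mathbb E\,\mathrm{Reg}(T)=O(\log T)$ on every instance. On every slack instance the following also hold.*

- **(i)** *$\displaystyle\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Sub}(T)}{\log T}\le\sum_{k>L}\frac{\Delta_{L,k}}{\mathrm{kl}(\mu_k,\mu_L)}$.*
- **(ii)** *$\mathbb E\,\mathrm{Cap}(T)\le\Pi(T)+o(\log T)$.*
- **(iii)** *If $\nu_1,\dots,\nu_{L-1}\in\mathcal C_\phi$, then $\mathbb E\,\mathrm{Cap}(T)\le\dfrac{9\log T}{\phi(\log T)}\,\Pi(T)+O(1)$.*
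- **(iv)** *If the algorithm is tuned to the instance, then $\mathbb E\,\mathrm{Cap}(T)\le(2+o(1))\Pi(T)+O(1)$.*

*On every instance whose laws $\nu_1,\dots,\nu_L$ are gapped, slack or not, (i) holds and $\mathbb E\,\mathrm{Cap}(T)=O(1)$.*

The proof is in Appendix B. It shows that wrong guesses and re-estimations cost $O(1)$ in total. The remaining regret comes from probes of the correct guess, whose costs are the weights in (3).

**Remark 7.2 (Comparison with `OrchExplore`).** Part (i) is the first term of (1). The second term is replaced by the bounds in (ii)–(iv). The third term, for verifying arm $L$, becomes $O(1)$ on every slack instance, whatever its reward laws. If the capacities are known, the capacity tests need no probes, and the same proof gives (i) with $\mathbb E\,\mathrm{Cap}(T)=O(1)$. So any growth of the capacity regret is due to not knowing them.

Call an algorithm *instance-optimal* on a class of laws if it is consistent and has $\mathbb E\,\mathrm{Cap}(T)=O(\Pi(T))$ on every slack instance with laws in that class. By Theorems 4.2 and 7.1(iv), this means matching the order of every consistent competitor on each such instance.

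**Corollary 7.3 (The Hölder Threshold).** *Fix $K,N\ge2$ and an unbounded gauge $\phi$. An instance-optimal algorithm on $\mathcal C_\phi$ exists if and only if $\omega(t)=O(t^s)$ for some $s>0$. Otherwise, the smallest factor by which one consistent algorithm can be guaranteed to exceed $\Pi(T)$ on this class has order $\log T/\phi(\log T)$.*

*Proof.* Let $s=\lim_{u\to\infty}\phi(u)/u$. If $s>0$, then $\omega(t)\le t^s$, and the factor in Theorem 7.1(iii) is at most $9/s$. If $s=0$, then $\omega$ is not a Hölder modulus and $\log T/\phi(\log T)\to\infty$. Theorem 4.3 shows that this factor is necessary, and Theorem 7.1(iii) shows that it suffices. ∎

Unbounded gauges can grow arbitrarily slowly. Hence, over all instances with bounded $\Pi(T)$, the term $o(\log T)$ in (ii) cannot be replaced by any fixed sublogarithmic function, for any consistent algorithm.

## 8. Examples

We now identify all orders that the optimal capacity regret can have.

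**Theorem 8.1 (The Possible Rates).** *For every slack instance there is a gauge $\phi$ with $\Pi(T)=\Theta(\log T/\phi(\log T))$. Conversely, for every gauge $\phi$ there is a law $\nu$ with a Lipschitz density such that $\Pi(T)=\Theta(\log T/\phi(\log T))$ on $\theta(\nu)$. The untuned algorithm attains this order there.*

*Proof.* **Step 1: every price has this form.** The function $D_u^+=\mathbb E_Q\min\{\ell^+,u\}$ is a gauge, and $D_u\le D_u^+\le D_u+1$. Since $D_u$ is eventually bounded away from zero, $D_u=\Theta(D_u^+)$. Take for $\phi$ the minimum of these gauges over the terms of (3).

**Step 2: a profile with prescribed decay.** Given $\phi$, let $\phi'\in[0,1]$ be its right derivative. For $0<t\le1$ put $W(t)=\sup\{v\ge0:\phi'(v)>2t\}$, with $\sup\emptyset=0$. Then $W$ is nonincreasing and vanishes on $[1/2,1]$. By Fubini's theorem, $\int_0^1\min\{W,u\}=\phi(u)/2$.

The function $\psi(t)=\int_0^te^{-W}$ is $1$-Lipschitz, with $1/2\le\psi(1)\le1$. Monotonicity of $W$ gives $\frac t2e^{-W(t/2)}\le\psi(t)\le e^{-W(t)}$. Therefore

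$$
\frac{\phi(u)}2\le\int_0^1\min\{\log(1/\psi),u\}\le\phi(u)+2 . \tag{6}
$$

**Step 3: the density.** Put $t(x)=\min\{1,8|x-1/4|\}$, and let $\nu$ have density $p(x)\propto\psi(t(x))$. This density is Lipschitz. It is maximal throughout $[1/2,1]$, so its mean is at least $1/2$.

The density $q(x)=2p(2x)$ of $\nu^{1/2}$ is bounded, and $\ell(x)\le\log(2/\psi(t(x)))$. On $[1/4,3/8]$, $q$ is a positive constant and $\ell(x)\ge\log(1/\psi(t(x)))$. By (6), $D_u^+=\Theta(\phi(u))$.

The last claim is Theorem 7.1(iii) for the Lipschitz class. ∎

The table gives the optimal capacity regret on $\theta(\nu)$ for several laws. The untuned algorithm attains every entry. For $K=2$ the entries are the optimal total regret.

| Law $\nu$ | Optimal rate |
|---|---|
| Bernoulli$(1/2)$, or uniform on $[1/2,1]$ | $\Theta(1)$ |
| Theorem 8.1 with $\phi(u)=u/\log(e^2+u)$ | $\Theta(\log\log T)$ |
| Density $\propto\exp(-\lvert x-\frac14\rvert^{-1/\alpha})$, $0<\alpha<1$ | $\Theta((\log T)^\alpha)$ |
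| Density $\propto\exp(-\lvert x-\frac14\rvert^{-1})$ | $\Theta(\log T/\log\log T)$ |
| Uniform on $[0,1]$ | $(1+o(1))\log T/(4\log2)$ |

The third and fourth densities are infinitely differentiable; take $\alpha=1$ for the fourth. They satisfy $\ell(x)\le\log2+|x-1/4|^{-1/\alpha}$. Near $1/4$, equality holds up to a bounded term and $q$ is bounded away from zero. Thus $Q(\ell>v)=\Theta(v^{-\alpha})$, and integrating over $v\le u$ gives their rates. In the last row $\ell=\log2$, and Theorems 4.2 and 7.1(ii) give the constant.

## 9. Conclusion

For bounded rewards, the cost of unknown capacities depends on how each reward law overlaps its own rescaling. On slack instances its order is given by (3), and it ranges from constant to logarithmic. Among the classes $\mathcal C_\phi$, one algorithm can attain this order everywhere exactly when the modulus is Hölder.

The bounds are asymptotic, with additive constants that depend on the instance. For infinite divergences we leave a factor of two between the upper and lower bounds. When $\bar m_L=m_L$, a play removed from an optimal arm must be wasted or sent to a suboptimal arm, so the two learning costs interact. In that case we have proved only the logarithmic bound and the constant bound for gapped laws.

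## Appendix A. Proofs for the Capacity Test

### A.1 Validity: Proof of Lemma 5.1

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), (T1) fails with probability at most

$$
2\exp(-2^j\eta^2/2)\le2\exp(-2^{j/5}/2).
$$

The sum of $j^52^{-j}h_j$ over the reference sample has independent terms in $[0,1]$ and mean $j^5\mathbb E_Ph_j$. If (T2) fails, this mean exceeds $j^5$ and the sum falls below a fraction $1-1/(j+1)$ of it. If (T3) fails, the mean is at most $j^5$ and the sum exceeds $2j^5$. The multiplicative Chernoff bounds give probabilities at most $e^{-j^3/8}$ and $e^{-j^5/3}$. So atypical samples are rare.

Rescaling maps intervals to intervals. Hence (T1) implies, for every part $I$,

$$
|\hat P(I)-P(I)|\le\eta,\qquad|\hat Q(I)-Q(I)|\le\eta . \tag{7}
$$

There are $M+1\le2M$ parts, so (7) gives $\mathbb E_Pg_1\le1$ and $\mathbb E_Pg_2\le1$. Condition (T2) gives $\mathbb E_Pg_3\le1$.

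Suppose that the statement is false. The shortcut cannot occur, and the probes are i.i.d. with law $P$, independent of the reference sample. Given a typical sample, each product $\prod_{s\le i}g(Z_s)$ is a nonnegative supermartingale starting at $1$. Ville's inequality bounds the acceptance probability by $3e^{-\gamma_j}=3\cdot2^{-j}j^{-4}$. ∎

### A.2 First Passage at All Truncation Levels

Bounding each epoch separately would lose a growing factor. The following lemma treats all epochs at once.

**Lemma A.1.** *Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. in $(-\infty,\infty]$, with $\mathbb Ee^{\xi^-}<\infty$ and $\mathbb E\xi^+=\infty$. For each $\varepsilon\in(0,1)$ there are constants $c_*,C>0$ such that the following holds for all $u\ge c_*$ and $R>0$. The first $i$ at which*

$$
\sum_{s\le i}\min\{\xi_s,c\}\ge Rc\qquad\text{for all }c\in[c_*,u]
$$

*has expectation at most*

$$
\frac{(R+1)\,u}{(1-\varepsilon)\,\mathbb E\min\{\xi^+,u\}}+C . \tag{8}
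$$

*Proof.* Choose $c_*$ so that $V_s=\varepsilon\min\{\xi_s^+,c_*\}-\xi_s^-$ has positive mean. Since $\mathbb Ee^{-V_s}<\infty$, the probability that $\sum_{s\le i}V_s<0$ decays exponentially in $i$. Let $i_0$ be the last such $i$, or $0$ if there is none. Then $\mathbb Ei_0<\infty$.

For $i>i_0$ and $c\in[c_*,u]$,

$$
\sum_{s\le i}\min\{\xi_s,c\}\ge(1-\varepsilon)\sum_{s\le i}\min\{\xi_s^+,c\}\ge(1-\varepsilon)\frac cu\sum_{s\le i}\min\{\xi_s^+,u\}.
$$

The last sum is nondecreasing in $i$. Let $\sigma$ be the first time it reaches $Ru/(1-\varepsilon)$. The time in the lemma is at most $\sigma+i_0$. The overshoot is at most $u$, so Wald's identity gives

$$
\mathbb E\sigma\cdot\mathbb E\min\{\xi^+,u\}\le\frac{Ru}{1-\varepsilon}+u.
$$

This proves (8) with $C=\mathbb Ei_0+1$. ∎

### A.3 Sample Complexity: Proof of Theorem 5.2

The shortcut can only help, so we ignore it. Since $\tau_j\le j^2$, any fixed number of initial epochs contributes $O(1)$. Also $Q\ne P$, because their means differ.

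**Step 1: parts (a) and (b).** We use two facts from van Erven & Harremoës (2014):

- $-\lambda^{-1}\log\int q^{1-\lambda}p^\lambda\to\mathrm{KL}(Q\|P)$ as $\lambda\downarrow0$, whether or not the limit is finite.
- For $\lambda\in(0,1)$, $\sum_IQ(I)^{1-\lambda}P(I)^\lambda\to\int q^{1-\lambda}p^\lambda$ along nested finite partitions that generate the Borel sets.

Fix $0<d<\mathrm{KL}(Q\|P)$, and choose $\lambda\in(0,1)$ with $\int q^{1-\lambda}p^\lambda<e^{-\lambda d}$. For a typical reference sample, (7) and concavity give

$$
\begin{aligned}
\mathbb E_Qg_1^{-\lambda}&\le(1+2/M)^\lambda\sum_IQ(I)^{1-\lambda}(P(I)+2\eta)^\lambda\\
&\le(1+2/M)^\lambda\Big(\sum_IQ(I)^{1-\lambda}P(I)^\lambda+(4/M)^\lambda\Big).
\end{aligned}
$$

This is at most $e^{-\lambda d}$ for all $j\ge j_0$, where $j_0$ is deterministic. By Markov's inequality, the probability that the sample is typical and the test has not accepted by probe $i\le j^2$ is at most $e^{\lambda(\gamma_j-id)}$. Taking $i=j^2$ proves (a).

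Let $J=\lfloor\log_2T\rfloor$. Since $\gamma_J-\gamma_j\ge(J-j)\log2$, a union bound gives

$$
\mathbb P\Big(\max_{j_0\le j\le J}\tau_j>i\Big)\le\frac{e^{\lambda(\gamma_J-id)}}{1-2^{-\lambda}} .
$$

Hence $\mathbb E\tau^*(T)\le\gamma_J/d+O(1)$. Letting $d\uparrow\mathrm{KL}(Q\|P)$ proves (b).

If the divergence is finite, (b) says $\mathbb E\tau^*(T)\le(1+o(1))\pi_T$, which implies (d) and (e). For those parts we may therefore assume $D_u\to\infty$.

**Step 2: reduce to Lemma A.1.** Suppose we find a function $\xi$, with $\xi(Z_1)$ as in Lemma A.1, and numbers $c_j\to\infty$ with $c_j\le j\log2$. Suppose also that, for all $j$ from some fixed index up to $\log_2T$:

- for every typical reference sample, one score satisfies $\log g\ge\min\{\xi,c_j\}$, $Q$-almost surely;
- $\gamma_j\le Rc_j$.

Apply Lemma A.1 with $u=\log T$. Apart from a fixed number of initial epochs, every $\tau_j$ is at most the time in that lemma. So $\mathbb E\tau^*(T)$ is at most (8) plus $O(1)$.

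**Step 3: part (c).** The support of $Q$ contains a point outside the support of $P$. If $\rho>1$, take $\rho$ times the largest support point of $P$. If $\rho<1$ and $P$ is gapped, take $\rho$ times its smallest positive support point.

Let $S$ be a closed neighborhood of this point that is disjoint from the support of $P$. Then $Q(S)>0$. For large $j$, every part meeting $S$ has $P(I)=0$, so $g_2\ge M/8$ on $S$. Everywhere, $g_2\ge1/2$.

Apply Step 2 with $\xi=\infty$ on $S$ and $\xi=-\log2$ elsewhere, $c_j=(j\log2)/6$ and $R=7$. Since $\mathbb E\min\{\xi^+,u\}=Q(S)u$, the bound (8) is constant.

**Step 4: part (d).** Gapped laws are covered by (c). Otherwise, let $p$ be the density of $P$ on $(0,1]$; it is bounded. For $z>0$ in the part $I$, (7) gives

$$
M(\hat P(I)+\eta)\le p(z)+C\omega(1/M)+2/M\le C'\max\{p(z),\omega(1/M)\}.
$$

The law $Q$ also has a bounded density on $(0,1]$, so $\ell(z)\le\log(1/p(z))+O(1)$ there. If there is an atom at zero, it has the same mass under $P$ and $Q$, so $\ell(0)=0$, while $g_2(0)\ge1/2$. Thus, for a constant $C''$,

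$$
\log g_2\ge\min\{\ell,\phi(\log M)\}-C''\qquad Q\text{-almost surely}.
$$

By concavity, $\phi(\log M)\ge(1/5-o(1))\,\phi(j\log2)$. Since $\phi$ is unbounded and $u/\phi(u)$ is nondecreasing, Step 2 applies with

$$
\xi=\ell-C'',\qquad c_j=\frac{\phi(j\log2)}6,\qquad R=\frac{7\log T}{\phi(\log T)} .
$$

The moment condition follows from $\mathbb E_Qe^{-\ell}\le1$. We have $\mathbb E\min\{\xi^+,u\}\ge D_u-C''=(1-o(1))D_u$ and $R+1\le8\log T/\phi(\log T)$. Taking $\varepsilon=1/10$ in (8) proves (d).

**Step 5: part (e).** Here $\mathbb E_Ph\le1$, so (T3) gives $g_3\ge h_j/4$. For any $\varepsilon\in(0,1)$, apply Step 2 with

$$
\xi=\ell-2,\qquad c_j=j\log2-5\log j-2,\qquad R=1+\varepsilon.
$$

This gives

$$
\mathbb E\tau^*(T)\le\Big(\frac{2+\varepsilon}{1-\varepsilon}+o(1)\Big)\pi_T+C_\varepsilon.
$$

If $\pi_T$ is bounded, we are done. Otherwise $\pi_T\to\infty$, and we let $\varepsilon\to0$. ∎

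## Appendix B. Proof of the Regret Upper Bound (Theorem 7.1)

Draw all per-load rewards in advance, in independent tables. Each arm has estimation tables and a reference table for each epoch, a probe table for each load, and a table for discarded observations. Each play of an arm uses a new entry, so the law of the run is unchanged. The outcome of every test of every guess in every epoch is now defined, whether or not the algorithm runs it.

**Step 1: the tests of the means.** Suppose that all capacity statements of a guess are true and its reference samples are typical. Then $a_k\le m_k$ for each used arm, and (T1) gives $|\hat\mu_k-\mu_k|\le\eta/2$. So a false statement of type 3 is rejected, and a true one is accepted for all large $j$.

If a statement of type 4 is false, then $y<\mu_{\hat L}\le\mu_k$. Acceptance at probe $i$ implies $\bar Z_i<\mu_k$ and $i\,\mathrm{kl}(\bar Z_i,\mu_k)\ge\gamma_j$. By the Chernoff–Hoeffding bound, this has probability at most $e^{-\gamma_j}$. A union bound over $i\le j^2$ shows that acceptance is rare.

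Now take the correct guess and an arm $k>L$. Fix $0<\varepsilon<\Delta_{L,k}/2$. Let $i_\varepsilon$ be the last $i$ with $\bar Z_i>\mu_k+\varepsilon$, or $0$ if there is none. It has an exponential tail. For large $j$ and typical references, $y\ge\mu_L-\varepsilon$. The acceptance condition therefore holds at probe

$$
\max\Big\{i_\varepsilon+1,\ \Big\lceil\frac{\gamma_j}{\mathrm{kl}(\mu_k+\varepsilon,\mu_L-\varepsilon)}\Big\rceil\Big\}. \tag{9}
$$

It is rare for (9) to exceed $j^2$, so rejection is rare. The expected maximum of (9) over $2^j\le T$ is at most

$$
\frac{(1+o(1))\log T}{\mathrm{kl}(\mu_k+\varepsilon,\mu_L-\varepsilon)}.
$$

**Step 2: bad epochs cost $O(1)$.** There are finitely many guesses. A wrong guess either makes a false capacity statement, or makes only true capacity statements and a false statement about means. By Lemma 5.1 and Step 1, it is rare that any wrong guess passes all its tests. By Theorem 5.2(a) and Step 1, it is rare that the correct guess fails a test.

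The estimated guess is correct whenever all $2K$ averages are within a sufficiently small instance-dependent distance of their expectations. This holds because the means are positive, the capacities are integers, and $\mu_L$ is not tied. By Hoeffding's inequality, the estimate of epoch $j$ is wrong with probability $e^{-\Omega(j^2)}$.

A wrong guess in epoch $j$ was either newly estimated or passed all its tests in epoch $j-1$. So wrong guesses are rare. Consequently, rejections and re-estimations are rare too.

For $k<L$ with $k\notin\mathcal H$, a reward at load $m_k$ exceeds $m_k-1$ with positive probability. So it is rare that the shortcut fails for this arm under the correct guess.

Call an epoch *good* if it has no estimation, its guess is correct, its reference samples are typical, and all these shortcuts occur. We have shown that bad epochs are rare. Epoch $j$ has $O(2^j)$ rounds, each with regret at most $N$. The expected regret of all bad epochs is therefore $O(\sum_jj^{-2})=O(1)$.

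**Step 3: the cost of good epochs.** In a good epoch, only new probes cause regret. Epoch $j$ can take a probe within the first $T$ rounds only if $2^j\le T$. Each list entry is obtained once. Hence, over all good epochs, a capacity test obtains at most $\tau^*(T)$ new probes. A test of type 4 obtains at most the maximum of (9), plus a constant for the initial epochs. With Theorem 5.2(b), this gives $\mathbb E\,\mathrm{Reg}(T)=O(\log T)$ on every instance.

On a slack instance, (2) gives the cost of one probe.

| Statement probed | Added to $\mathrm{Cap}$ | Added to $\mathrm{Sub}$ |
|---|---|---|
| $m_k\le a_k$, for $k<L$ | $\mu_L$ | $0$ |
| $m_k\ge a_k$, for $k\in\mathcal H$ | $\Delta_{k,L}$ | $0$ |
| $m_L\ge a_L+1$ | at most $1$ | $0$ |
| $\mu_k<\mu_L$, for $k>L$ | $0$ | $\Delta_{L,k}$ |

The last row and Step 1 give (i) as $\varepsilon\to0$. The third row costs $O(1)$ by Theorem 5.2(c), since $\rho>1$.

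The first two rows have exactly the weights and the pairs $(Q,P)$ of (3). Since $\pi_T(Q\|P)=(1/\mathrm{KL}(Q\|P)+o(1))\log T$, Theorem 5.2(b) gives (ii). Parts (d) and (e) of that theorem give (iii) and (iv).

Finally, suppose that $\nu_1,\dots,\nu_L$ are gapped, without assuming slackness. By Theorem 5.2(c), each capacity test of the correct guess obtains $O(1)$ probes in expectation. A probe of type 4 still adds nothing to $\mathrm{Cap}$ and $\Delta_{L,k}$ to $\mathrm{Sub}$. This proves the last assertion. ∎
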